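\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Recursive Feasibility for Decentralized
Contingency MPC with Exact Dynamics and Limited Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the recursive-feasibility theorem of
Studt and Schildbach for decentralized contingency MPC with limited
sensing. The controller is unchanged. As in the original, the dynamics
are exact, the initial problems are feasible, and the contingency stage
cost vanishes at the origin. The proof writes the contingency plan in
absolute time and regards each pairwise restriction as imposed from the
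instant it is created, when it is still redundant. In this description,
advancing the clock only deletes constraints, so the old plan remains
feasible as it stands. Collision avoidance at the sampling instants
follows if agents with overlapping generated safe sets detect each other
and initially overlapping pairs start with disjoint restrictions.
\end{abstract}

\section{Introduction}

Agents that cannot communicate have to avoid each other on the basis of
measured states alone. For model predictive control (MPC), the main
difficulty is recursive feasibility. The constraints of an agent change
as its neighbors move or come into view, and no such change may leave it
without an admissible plan.

Contingency MPC keeps a fallback plan next to the nominal one
\cite{Alsterda}. It has been used without communication for linear agents
\cite{Schildbach} and, through local safe sets and a tail-containment
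constraint, for nonlinear agents \cite{FoS}. Studt and Schildbach
\cite{Source} extended the latter approach to limited sensing. Their main
result is recursive feasibility \cite[Theorem~1]{Source}, from which they
deduce collision avoidance \cite[Theorem~2]{Source}. Related guarantees
for agents that exchange trajectories are given in \cite{Bodmer}.

The proof in \cite{Source} follows the classical pattern \cite{Mayne}. It
shifts the previous plan, appends an equilibrium, and verifies the
constraints again. Separating half-spaces and bootstrap sets are examined
separately, each according to whether it is old or newly active. The
shortest version known to the present author is
\cite[Lemma~6 and Theorem~7]{Filter}. It treats a safety filter with no
nominal plan, no cost bound, and initially disjoint generated sets. It
isolates the fact that each restriction contains the previous active set,
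but keeps the shifted candidate and the distinction between types of
restrictions.

This paper proves the full theorem of \cite{Source} by describing the
constraints so that no new one ever appears. Keeping a backup trajectory
defined for all future time is an idea taken from the gatekeeper
framework \cite{Gatekeeper} and its multi-agent extension \cite{R3R}. The
controller and its safe sets are entirely due to \cite{FoS,Source}. The
contributions are:
\begin{itemize}
\item[C1] A description of the safe-set update by one set per ordered
pair of agents, with no activation events.
\item[C2] A proof of \cite[Theorem~1]{Source}, under a subset of its
hypotheses, in which every constraint at the next instant is inherited
from the current one.
\item[C3] A direct proof of collision avoidance under sensing
completeness and an initialization condition that is implicit in
\cite{Source} and cannot be omitted.
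\end{itemize}

\section{Preliminaries and Problem Statement}

\subsection{Notation and Agent Model}

Time is $t\in\mathbb Z_+$, and $t^+:=t+1$. Each agent $i$ in a finite set
$\mathcal I$ has the model
\begin{equation}
  x_i(t^+)=f_i(x_i(t),u_i(t)),
  \label{eq:dyn}
\end{equation}
with state and input constraint sets $\mathcal X_i$ and $\mathcal U_i$.
In state $x$ it occupies the ball
\[
  \mathbb B_i(x):=\{p\in\mathbb R^{n_p}\mid \|p-C_ix\|\le r_i\}.
\]

\begin{assumption}[Exact dynamics]
\label{ass:exact}
The true state of every agent obeys \eqref{eq:dyn}.
\end{assumption}

\subsection{State-dependent Safe Sets}

A map $\Gamma_i$, known to all agents, assigns a subset of
$\mathbb R^{n_p}$ to each state of agent $i$. The \emph{generated set} at
time $t$ is $\mathcal G_i(t):=\Gamma_i(x_i(t))$. Agent $i$ measures its
own state and those of the agents in a set
$\mathcal N_i(t)\subseteq\mathcal I\setminus\{i\}$. It can therefore
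determine its overlapping neighbors
\[
  \mathcal N_i^{\mathrm{ov}}(t):=
  \{j\in\mathcal N_i(t)\mid
  \mathcal G_i(t)\cap\mathcal G_j(t)\neq\emptyset\}.
\]
Its fallback plan is confined to an \emph{active set}
$\mathcal S_i(t)\subseteq\mathcal G_i(t)$. The initial set
$\mathcal S_i(0)\subseteq\mathcal G_i(0)$ is given, and the later ones
are defined in Section~\ref{sec:sets}.

\section{Decentralized Contingency MPC Formulation}

\subsection{Local Finite-Horizon Optimal Control Problem}

Fix horizons $N_{\mathrm n},N_{\mathrm c}\ge1$. At time $t$, agent $i$
chooses a nominal plan ($\bullet=\mathrm n$), a contingency plan
($\bullet=\mathrm c$), and a pair $(\bar x,\bar u)$ subject to
\begin{subequations}
\label{eq:ocp}
\begin{align}
 &x_0^{\mathrm n}=x_0^{\mathrm c}=x_i(t),\quad
  u_0^{\mathrm n}=u_0^{\mathrm c},
  \label{eq:ocp_init}\\
 &x_{k+1}^\bullet=f_i(x_k^\bullet,u_k^\bullet)\in\mathcal X_i,\
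  u_k^\bullet\in\mathcal U_i,\ \ 0\le k<N_\bullet,
  \label{eq:ocp_dyn}\\
 &x_{N_{\mathrm c}}^{\mathrm c}=\bar x=f_i(\bar x,\bar u)\in\mathcal X_i,
  \quad \bar u\in\mathcal U_i,
  \label{eq:ocp_term}\\
 &\mathbb B_i(x_l^{\mathrm c})\subseteq\Gamma_i(x_k^{\mathrm c}),
  \quad 0\le k\le l\le N_{\mathrm c},
  \label{eq:ocp_tail}\\
 &\mathbb B_i(x_k^{\mathrm c})\subseteq\mathcal S_i(t),
  \quad 0\le k\le N_{\mathrm c},
  \label{eq:ocp_safe}\\
 &J_i^{\mathrm c}(t)\le\hat J_i^{\mathrm c}(t).
  \label{eq:ocp_cost}
\end{align}
\end{subequations}
Here
\[
  J_i^{\mathrm c}(t):=\sum_{k=0}^{N_{\mathrm c}-1}
  \ell_i^{\mathrm c}(x_k^{\mathrm c}-\bar x,u_k^{\mathrm c}-\bar u)
  +V_i^{\mathrm c}(\bar x),
\]
where $\ell_i^{\mathrm c}\ge0$ is a stage cost and $V_i^{\mathrm c}$
penalizes the offset from a fixed reference. These are the constraints of
\cite[(7)]{Source}, whose terminal safe-set constraint is the case
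$k=N_{\mathrm c}$ of \eqref{eq:ocp_safe}.

The objective plays no role in the proofs, and the agent may select any
feasible point. It applies $u_i(t)=u_0^{\mathrm c}$ and, with the values
of the selected point, sets
\begin{equation}
  \hat J_i^{\mathrm c}(t^+):=J_i^{\mathrm c}(t)
  -\ell_i^{\mathrm c}(x_i(t)-\bar x,u_i(t)-\bar u).
  \label{eq:bound}
\end{equation}

\subsection{Contingency Plans in Absolute Time}

\begin{definition}[Certificate]
A \emph{certificate} of agent $i$ at time $t$ is a sequence
$(\xi_s,\nu_s)_{s\ge t}$ with $\xi_t=x_i(t)$ such that, for some pair
$(\bar x,\bar u)$,
\begin{subequations}
\label{eq:cert}
\begin{align}
 &(\xi_s,\nu_s)=(\bar x,\bar u),\quad s\ge t+N_{\mathrm c},
  \label{eq:c_rest}\\
 &\xi_{s+1}=f_i(\xi_s,\nu_s)\in\mathcal X_i,\ \nu_s\in\mathcal U_i,
  \quad s\ge t,
  \label{eq:c_dyn}\\
 &\mathbb B_i(\xi_{s'})\subseteq\Gamma_i(\xi_s),\quad s'\ge s\ge t,
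  \label{eq:c_tail}\\
 &\mathbb B_i(\xi_s)\subseteq\mathcal S_i(t),\quad s\ge t,
  \label{eq:c_safe}\\
 &\textstyle\sum_{s\ge t}
  \ell_i^{\mathrm c}(\xi_s-\bar x,\nu_s-\bar u)
  +V_i^{\mathrm c}(\bar x)\le\hat J_i^{\mathrm c}(t).
  \label{eq:c_cost}
\end{align}
\end{subequations}
\end{definition}

\begin{lemma}[Reformulation]
\label{lem:cert}
Let $\ell_i^{\mathrm c}(0,0)=0$, and identify stage $k$ with time $t+k$.
The certificates at time $t$ are exactly the contingency plans of the
feasible points of \eqref{eq:ocp}, continued forever by
$(\bar x,\bar u)$. The left side of \eqref{eq:c_cost} equals
$J_i^{\mathrm c}(t)$.
\end{lemma}

\begin{proof}
Given \eqref{eq:c_rest}, the summands in \eqref{eq:c_cost} vanish from
$t+N_{\mathrm c}$ on, and \eqref{eq:c_dyn}--\eqref{eq:c_safe} only repeat
themselves beyond that time. Their instances with
$s,s'\le t+N_{\mathrm c}$ are the contingency constraints
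\eqref{eq:ocp_dyn}--\eqref{eq:ocp_safe}. The nominal plan is subject only
to \eqref{eq:ocp_init} and \eqref{eq:ocp_dyn}, so the first
$N_{\mathrm n}$ steps of any certificate provide one.
\end{proof}

\section{Safe Set Construction}
\label{sec:sets}

Suppose that $\mathcal G_i(t)$ and $\mathcal G_j(t)$ are disjoint and at
least one of the two agents senses the other. The scheme of \cite{Source}
places a common hyperplane strictly between the two sets. Its open sides
satisfy
\begin{equation}
\begin{gathered}
  \mathcal G_i(t)\subseteq\mathcal H_{ij}^{\mathrm{new}}(t),\qquad
  \mathcal G_j(t)\subseteq\mathcal H_{ji}^{\mathrm{new}}(t),\\
  \mathcal H_{ij}^{\mathrm{new}}(t)\cap
  \mathcal H_{ji}^{\mathrm{new}}(t)=\emptyset.
\end{gathered}
\label{eq:sep}
\end{equation}
As in \cite{Source}, the availability of this hyperplane is part of the
scheme. For compact convex sets, the perpendicular bisector of a shortest
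connecting segment can be used.

The active set of agent $i$ is its generated set, intersected with one
restriction for each overlapping neighbor $j$. This restriction dates
from the last instant $\tau$ at which
$j\notin\mathcal N_i^{\mathrm{ov}}(\tau)$. It is the \emph{separator}
$\mathcal H_{ij}^{\mathrm{new}}(\tau)$ if $j$ was sensed at $\tau$, and
the \emph{bootstrap set} $\mathcal G_i(\tau)$ otherwise
\cite[Section~IV]{Source}.

To express this rule, define for \emph{every} $j\ne i$, whether sensed or
not, the \emph{cell}
\begin{equation}
  \mathcal K_{ij}(t):=
  \begin{cases}
    \mathcal G_i(t), & j\notin\mathcal N_i(t),\\
    \mathcal H_{ij}^{\mathrm{new}}(t),
      & j\in\mathcal N_i(t)\setminus\mathcal N_i^{\mathrm{ov}}(t),\\
    \mathcal K_{ij}(t-1), & j\in\mathcal N_i^{\mathrm{ov}}(t).
  \end{cases}
  \label{eq:cell}
\end{equation}
The cell is \emph{reset} in the first two lines and \emph{held} in the
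third. A held cell keeps its value from time $\tau$, so the rule reads
\begin{equation}
  \mathcal S_i(t^+)=\mathcal G_i(t^+)\cap
  \bigcap_{j\in\mathcal N_i^{\mathrm{ov}}(t^+)}\mathcal K_{ij}(t).
  \label{eq:update}
\end{equation}
Note that the cells on the right belong to time $t$.

For $j\in\mathcal N_i^{\mathrm{ov}}(0)$ there is no earlier instant, and
\cite{Source} specifies no restriction. Here the held cell
$\mathcal K_{ij}(0)$ may be any set containing $\mathcal S_i(0)$. The
choice $\mathbb R^{n_p}$ represents the absence of a restriction.

\section{Closed-loop Guarantees}

\subsection{Assumptions}

\begin{assumption}[Initial feasibility]
\label{ass:init}
Every agent has a feasible point of \eqref{eq:ocp} at $t=0$.
\end{assumption}

The next two assumptions are needed only for collision avoidance.

\begin{assumption}[Sensing completeness]
\label{ass:sense}
Two agents sense each other whenever their generated sets intersect.
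\end{assumption}

\begin{assumption}[Initial separation]
\label{ass:sep}
If $i\ne j$ and $\mathcal G_i(0)\cap\mathcal G_j(0)\ne\emptyset$, then
$\mathcal K_{ij}(0)\cap\mathcal K_{ji}(0)=\emptyset$.
\end{assumption}

In \cite{Source} the sets $\mathcal S_i(0)$ are assumed pairwise
disjoint. Assumption~\ref{ass:sep} is then met by the local choice
$\mathcal K_{ij}(0)=\mathcal S_i(0)$ for overlapping pairs; see also
Remark~\ref{rem:init}.

\subsection{Recursive Feasibility and Collision Avoidance}

An agent respects all of its cells at all times, including those that it
does not impose.

\begin{lemma}[Cell containment]
\label{lem:cell}
For all $t\in\mathbb Z_+$ and $j\ne i$,
$\mathcal S_i(t)\subseteq\mathcal K_{ij}(t)$.
\end{lemma}

\begin{proof}
A reset cell contains $\mathcal G_i(t)\supseteq\mathcal S_i(t)$. A held
cell contains $\mathcal S_i(t)$ by \eqref{eq:update}, or by definition if
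$t=0$.
\end{proof}

\begin{theorem}[Recursive feasibility]
\label{thm:rf}
Let Assumptions~\ref{ass:exact} and~\ref{ass:init} hold, and let
$\ell_i^{\mathrm c}(0,0)=0$ for all $i$. Then feasibility of
\eqref{eq:ocp} at $t$ implies feasibility at $t^+$, whichever feasible
point is selected. Hence \eqref{eq:ocp} is feasible for every agent and
all $t\in\mathbb Z_+$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cert}, the point selected at time $t$ gives a
certificate, and it suffices to show that its part with $s\ge t^+$ is a
certificate at $t^+$. Assumption~\ref{ass:exact} gives
$\xi_{t^+}=x_i(t^+)$. Conditions
\eqref{eq:c_rest}--\eqref{eq:c_tail} at $t^+$ are among those at $t$.
Condition \eqref{eq:c_cost} at $t^+$ holds with equality, because
\eqref{eq:bound} removes exactly the summand $s=t$. Finally, by
\eqref{eq:update}, condition \eqref{eq:c_safe} at $t^+$ asks for
containment in $\Gamma_i(\xi_{t^+})$ and in some of the cells
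$\mathcal K_{ij}(t)$. Both were already required at $t$, the former by
\eqref{eq:c_tail} and the latter by \eqref{eq:c_safe} and
Lemma~\ref{lem:cell}.
\end{proof}

\begin{theorem}[Collision avoidance]
\label{thm:ca}
If Assumptions~\ref{ass:sense} and~\ref{ass:sep} hold in addition to the
hypotheses of Theorem~\ref{thm:rf}, then
\[
  \mathbb B_i(x_i(t))\cap\mathbb B_j(x_j(t))=\emptyset,
  \qquad i\ne j,\ t\in\mathbb Z_+.
\]
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:sense}, the cells $\mathcal K_{ij}$ and
$\mathcal K_{ji}$ are reset at the same instants, namely when the
generated sets are disjoint. A reset makes them disjoint, since they then
equal the generated sets or lie on opposite sides of the hyperplane in
\eqref{eq:sep}. With Assumption~\ref{ass:sep}, they are therefore
disjoint at all times. By Theorem~\ref{thm:rf}, \eqref{eq:ocp_safe}, and
Lemma~\ref{lem:cell},
$\mathbb B_i(x_i(t))\subseteq\mathcal S_i(t)\subseteq\mathcal K_{ij}(t)$,
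and likewise for $j$.
\end{proof}

\begin{corollary}[Plug-and-play operation]
Under the hypotheses of Theorem~\ref{thm:ca}, let agents join and leave
at sampling instants, with \eqref{eq:update} ranging over neighbors
present at both $t$ and $t^+$. Suppose that each joining agent has a
feasible problem, with an active set that lies in its generated set and
is disjoint from all other active sets. Let each new pair with
overlapping generated sets take its two active sets as initial cells.
Then both theorems hold for the agents present.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:cell} and the disjointness of the cells concern one pair
at a time. Their proofs can start at the first instant at which both
agents are present. The proof of Theorem~\ref{thm:rf} does not depend on
which cells occur in \eqref{eq:update}.
\end{proof}

\begin{remark}[Initially overlapping pairs]
\label{rem:init}
The proof of \cite[Lemma~1]{Source} takes for granted that every
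overlapping pair carries disjoint restrictions. At $t=0$ this is
Assumption~\ref{ass:sep}, which is vacuous in the setting of
\cite{Filter}. Disjoint initial active sets alone do not suffice.

Consider two agents on the line that always sense each other, with
$f_i(x,u)=x+u$, $\mathcal X_i=\mathbb R$, $\mathcal U_i=[-1,1]$, $C_i=1$,
$r_i=1/2$, and $\Gamma_i(x)=[x-3,x+3]$. Take
$N_{\mathrm n}=N_{\mathrm c}=1$, $\ell_i^{\mathrm c}=0$,
$V_i^{\mathrm c}(\bar x)=\bar x^2$, $\hat J_i^{\mathrm c}(0)=1$, and the
objective $(x_1^{\mathrm n})^2+\bar x^2$. Start at $-1$ and $1$ with the
disjoint sets $\mathcal S_i(0)=\mathbb B_i(x_i(0))$. The initial problems
are feasible and force $u_i(0)=0$. If the pair carries no restriction,
then $\mathcal S_i(1)=\mathcal G_i(1)$. Both optimal moves now lead to
the origin, and the agents collide at $t=2$.
\end{remark}

\subsection{Lyapunov-Type Decrease}

Under the hypotheses of Theorem~\ref{thm:rf}, let
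$(\bar x(t),\bar u(t))$ be the equilibrium selected by agent $i$ at time
$t$. Combining \eqref{eq:ocp_cost} and \eqref{eq:bound} gives
\[
  J_i^{\mathrm c}(t^+)\le J_i^{\mathrm c}(t)
  -\ell_i^{\mathrm c}(x_i(t)-\bar x(t),u_i(t)-\bar u(t))
\]
for all $t\in\mathbb Z_+$, which is the decrease inequality of
\cite{Source}. Convergence of the state needs further hypotheses
\cite{FoS} and is not claimed here.

\section{Conclusion and Discussion}

With exact dynamics, a feasible start, and $\ell_i^{\mathrm c}(0,0)=0$,
the scheme of \cite{Source} remains feasible because it never asks
anything new of a plan that is being followed. The trajectory that shows
this is the classical one, and the simplification lies in what has to be
verified about it.

Compared with \cite{Source,Filter}, no shifted candidate is checked.
Tail containment is inherited directly, without reindexing or a separate
terminal stage. The case analysis over retained and newly activated
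separators and bootstrap sets is replaced by Lemma~\ref{lem:cell}, which
involves a single instant. The nominal completion, stated without proof
in \cite[Remark~1]{Source}, is an initial segment of the certificate. The
argument also shows that feasibility does not depend on sensing
completeness or on initial separation.

As in \cite{Source}, the guarantees concern the sampling instants.
Disturbances would break the identity $\xi_{t^+}=x_i(t^+)$ and are not
covered.

\end{document}
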